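# Online Inference for Cox Proportional Hazards Models in Subquadratic Memory: A Sharp $d\log d$ Sample Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Renewable estimators for the Cox model are efficient when the number $d$ of covariates is fixed, but they store a Hessian with at least $d^2$ entries. We determine the sample size $N$ needed for inference when $d$ grows and memory is subquadratic. We propose Phase-Randomized Online Survival Estimation (PROSE), which stores $O(d)$ numbers up to an arbitrarily slowly growing factor. It gives efficient Wald intervals for every contrast whenever $d\log d=o(N)$, without sparsity or smoothness of the baseline hazard. Conversely, no one-pass algorithm with $d^{2-\alpha}$ bits is root-$N$ consistent for all contrasts when $d\le N\le c_\alpha d\log d$. For $N\ge d\log\log d$, the minimax contrast error of bounded estimators under this memory constraint has order $N^{-1/2}+e^{-\Theta(N/d)}$.

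## 1. Introduction

Registries and biobanks release time-to-event records continually, often with thousands of covariates per subject. An analyst who cannot keep old records would still like the confidence intervals that the Cox model (Cox, 1972) provides on pooled data.

Hu et al. (2026) obtain such intervals for fixed $d$ with their COLSA estimator. Their Theorem 4.2 gives asymptotic normality at the semiparametric efficiency bound when the log baseline hazard has smoothness $q\ge2$. COLSA stores of order $(d+N^\nu)^2$ numbers, where $1/(2q+2)<\nu<1/(2q)$. They leave growing dimension open. In that setting the Hessian becomes expensive to store, and a bias of order $d/N$ can exceed the standard error once $d\gg\sqrt N$.

In this work, we extend efficient online inference to $d\log d=o(N)$ and show that this order cannot be improved in subquadratic memory. Our estimator, PROSE, runs stochastic approximation on an exactly unbiased batch score, with random complex step sizes that cancel the bias caused by nonlinearity. A term $e^{-cN/d}$ remains, reflecting how quickly the recursion forgets its starting point.

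Our main contribution is that a term of this form is unavoidable for **every** one-pass algorithm with bounded output and $d^{2-\alpha}$ bits, whatever its running time. Raising memory from nearly $d$ to $d^{1.99}$ therefore leaves the order of the required sample size unchanged. The proof uses posterior sampling and rotational symmetry to reduce arbitrary memory to knowledge of a low-dimensional subspace. It then bounds how fast this subspace can advance along a hidden chain of correlated covariate directions.

## 2. Related Work

**Online Learning for Survival Outcomes.** The closest work is Hu et al. (2026), which builds on renewable estimation (Luo & Song, 2020). Wu et al. (2021) give another updating method for fixed $d$. Tarkhan & Simon (2024) and Zeng et al. (2026) form risk sets within mini-batches, as we do. The latter show that the asymptotic variance approaches the efficiency bound as the batch size grows.

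**Inference in Growing Dimension.** For pooled Cox data, the conditions of Xia et al. (2023) require at least $d\log d=o(\sqrt N)$. Lin et al. (2024) reach roughly $d=N^{2/3}$ for jackknifed Z-estimators. Chang & Kuchibhotla (2026) reach $d\log^2N=o(N)$ offline for linear projections and precision matrices. Agrawalla et al. (2025) treat least-squares stochastic gradient descent in linear memory when $N\gtrsim d^{1+\delta}$.

PROSE draws on iterate averaging (Polyak & Juditsky, 1992), multiplicative moment conditions (Mullahy, 1997), bias removal by complex perturbation (Stefanski, 1989), and the online bootstrap (Fang et al., 2018). Its analysis uses the mean flow and a Poisson equation, as in Dieuleveut et al. (2020).

**Memory Lower Bounds.** Quan & Lin (2024) bound the memory needed for one-pass nonparametric regression. Quadratic lower bounds are known for parity learning (Raz, 2016) and for streaming linear algebra (Dagan et al., 2019). Closest to our bound, Sharan et al. (2019) show that nearly noiseless linear regression to accuracy $\epsilon$ needs $\Omega(d\log\log(1/\epsilon))$ samples in subquadratic memory. Our bound concerns inference at a constant noise level, where linear memory already gives the optimal Euclidean rate. We know of no earlier bound of this kind.

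Our hard instance adapts the tridiagonal chain of optimization theory (Nesterov, 2004). Tracking overlaps resembles the query lower bounds of Simchowitz et al. (2018). The reduction from memory to subspaces combines the averaging idea of the pinning lemma (Montanari, 2008) with the relative entropy of asymmetry (Gour et al., 2009).

## 3. Methodology

### 3.1. Problem Formulation

We observe $N$ i.i.d. triples $(X,Y,\Delta)$, consisting of covariates in $\mathbb R^d$, an observed time and an event indicator. Censoring is independent of the event time given $X$, and follow-up ends at $\tau$. The conditional cumulative hazard is $\Lambda_0(t)e^{X^\top\beta_0}$. Put
$$R(t)=\mathbf 1\{Y\ge t\},\qquad M(t)=\Delta\mathbf 1\{Y\le t\}-\int_0^tRe^{X^\top\beta_0}d\Lambda_0,\qquad \mu(t)=\frac{E[R(t)e^{X^\top\beta_0}X]}{E[R(t)e^{X^\top\beta_0}]}.$$
The efficient score and information are
$$\psi=\int_0^\tau(X-\mu)\,dM,\qquad \mathcal I=\int_0^\tau E[Re^{X^\top\beta_0}(X-\mu)^{\otimes2}]\,d\Lambda_0 .$$
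We seek one estimator $\tilde\beta$ such that, for every deterministic unit vector $a$, the contrast $a^\top\tilde\beta$ is asymptotically normal about $a^\top\beta_0$ with variance $\sigma^2(a)/N$, where $\sigma^2(a)=a^\top\mathcal I^{-1}a$.

**The Memory Constraint:** An *$S$-bit algorithm* reads the stream once, in batches of deterministic sizes. Between batches its state takes at most $2^S$ values. Each update is an arbitrary measurable function of the state, the current batch, its index and an independent random seed. The output is a function of the final state and the seed.

### 3.2. An Unbiased Batch Score

PROSE uses batches of $s$ subjects. Given a pilot estimate $b$, define within a batch
$$\bar X(t)=\frac{\sum_iR_i(t)e^{X_i^\top b}X_i}{\sum_iR_i(t)e^{X_i^\top b}},\qquad U(\theta)=\frac1s\sum_{i=1}^s\Delta_i\{X_i-\bar X(Y_i)\}e^{-X_i^\top\theta},\quad\theta\in\mathbb C^d,$$
with $0/0=0$. Let $\delta_0=\beta_0-b$. Since $\sum_iR_ie^{X_i^\top b}(X_i-\bar X)=0$,
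$$U(\delta_0)=\frac1s\sum_i\int_0^\tau(X_i-\bar X)e^{-X_i^\top\delta_0}\,dM_i. \tag{1}$$
Thus $U(\delta_0)$ has mean zero for every batch size and baseline hazard.

### 3.3. Online Estimation with Random Phases

Let $z=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $Ez=1$ and $Ez^j=0$ for $j\ge2$. For $f$ holomorphic near the disc $|z|\le2$, it follows that
$$Ef(z)=f(0)+f'(0). \tag{2}$$
Also $\operatorname{Var}(\operatorname{Re}z)=1$ and $E(\operatorname{Im}z)^2=2$.

Let $K\ge1$ be a known bound on $\|\beta_0\|$, and set
$$D=\max(d,N^{3/4}),\qquad\eta=(s^2D)^{-1},\qquad n_0=\lceil N/s^2\rceil,\qquad n=\lfloor N/s\rfloor-n_0 .$$

**1. Pilot Stage:** Start from $b=0$. On each of the first $n_0$ batches, take a gradient step of size $s^3/N$ on the loss of its first two subjects,
$$\ell(b)=\Delta_1\mathbf 1\{Y_2\ge Y_1\}\log\big(1+e^{(X_2-X_1)^\top b}\big),$$
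and project onto $\{\|b\|\le K\}$. Then freeze $b$.

**2. Averaging Stage:** On the remaining batches $t=1,\dots,n$, run $s$ copies of
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+\eta z_tU_t(\theta_{t-1}).$$
The copies share the data, and all multipliers are independent draws of $z$. An iterate whose norm exceeds one is reset to zero. Let $\bar\theta^{(j)}$ be the average of $\theta_{t-1}$ over $n_0<t\le n$ in copy $j$. Report
$$\tilde\beta=b+\frac1s\sum_{j=1}^s\operatorname{Re}\bar\theta^{(j)},\qquad\hat\sigma^2(a)=\frac N{2s}\sum_{j=1}^s\big(a^\top\operatorname{Im}\bar\theta^{(j)}\big)^2 .$$
The contrast $a$ need not be supplied while the stream is read.

### 3.4. Storage and Hyperparameter Selection

After each update, round every stored vector toward zero, with Euclidean error at most $N^{-3}$. The state then has $O(sd\log N)$ bits, and $\|\tilde\beta\|\le2K$.

For efficiency, $s$ may diverge as slowly as desired. A stream with other batch sizes can be regrouped by buffering fewer than $s$ records. We take the horizon $N$ as known.

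## 4. Theoretical Guarantees

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ depend only on $K$, unless a subscript shows further dependence.

### 4.1. Regularity Conditions

Let $\mathcal P(d,K)$ be the set of Cox models satisfying the following conditions.

(C1) $\|\beta_0\|\le K$.

(C2) $\Lambda_0$ is continuous and $\Lambda_0(\tau)\le K$.

(C3) $\|u^\top X\|_{L^q}\le K\sqrt q$ for all unit $u$ and all $q\ge1$.

(C4) $\Pr(Y\ge\tau)\ge1/K$.

(C5) $\mathcal I\succeq I_d/K$.

For fixed $d$, the conditions of Hu et al. (2026) imply these for some $K$. Condition (C2) does not even require a hazard rate to exist.

### 4.2. Main Results

**Theorem 4.1** (Linear Expansion). *There is $s_0=s_0(K)$ such that the following holds if $s\ge s_0$ and $s^8D\le N$. For each model in $\mathcal P(d,K)$ there is an event $\mathcal E$ of probability at least $1-C/s$ such that, for every unit $a$, PROSE satisfies*
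$$\Big\|\mathbf 1_{\mathcal E}\,a^\top\Big(\tilde\beta-\beta_0-\frac1N\sum_{i=1}^N\mathcal I^{-1}\psi_i\Big)\Big\|_{L^2}\le C\Big\{\frac1{\sqrt{sN}}+e^{-cN/(s^4d)}\Big\}.$$

**Theorem 4.2** (Asymptotic Normality and Efficiency). *Suppose $d\log d=o(N)$. Sequences $s\to\infty$ with $s^8D\log N\le N$ then exist. For any such sequence, uniformly over $\mathcal P(d,K)$ and unit $a$,*
$$\frac{\sqrt N\,a^\top(\tilde\beta-\beta_0)}{\sigma(a)}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\hat\sigma(a)}{\sigma(a)}\xrightarrow{p}1,\qquad\|\tilde\beta-\beta_0\|=O_p\big(\sqrt{d/N}\big).$$

**Theorem 4.3** (Memory Lower Bound). *There are absolute constants $c_0,C_0,K_0,d_0>0$ with the following property. Let $d\ge d_0$ and $S\ge1$, and let $k$ be an integer with*
$$\max(C_0N/d,\ \log\log d)\le k\le c_0\log(d^2/S).$$
*For every $S$-bit algorithm with batches of at most $c_0d$ subjects, there are a model in $\mathcal P(d,K_0)$ and a unit vector $a$ such that*
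$$\Pr\big\{\|\tilde\beta\|\le2^{k/2}\ \text{ and }\ |a^\top(\tilde\beta-\beta_0)|<e^{-C_0k}\big\}\le C_02^{-k/2}.$$
*The model has Gaussian covariates, baseline hazard one, and censoring only at $\tau=1$.*

The restriction on batch size is natural, since a batch of $d$ subjects already contains $d^2$ numbers. To compare the bounds, define
$$\operatorname{err}(\tilde\beta)=\inf\Big\{r:\ \sup_{\mathcal P(d,K)}\ \sup_{\|a\|=1}\Pr\big(|a^\top(\tilde\beta-\beta_0)|>r\big)\le\tfrac15\Big\}.$$

**Corollary 4.4** (Sharp Threshold and Minimax Error). *Fix $\alpha\in(0,1)$ and $K\ge K_0$. Let $d$ be large and $S\le d^{2-\alpha}$, and consider $S$-bit algorithms with batches of at most $c_0d$ subjects.*

*(i) If $d\le N\le c_\alpha d\log d$, every such algorithm has $\operatorname{err}(\tilde\beta)\ge d^{c_\alpha}N^{-1/2}$.*

*(ii) If $N\ge d\log\log d$ and $S\ge Cd\log N$, then, with the infimum over such algorithms satisfying $\|\tilde\beta\|\le2K$,*
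$$c\big(N^{-1/2}+e^{-C_\alpha N/d}\big)\le\inf\operatorname{err}(\tilde\beta)\le C\big(N^{-1/2}+e^{-cN/d}\big).$$

**Remark (The Role of Memory):** The proof of Theorem 4.3 also covers Gaussian linear regression, as noted in Appendix A.4. There, least squares stores $O(d^2)$ numbers and has contrast error $O(N^{-1/2})$ as soon as $N\ge2d$. In that model, the extra factor $\log d$ is therefore due entirely to memory.

## 5. Conclusion

Efficient online inference for the Cox model extends from fixed dimension to $d\log d=o(N)$, in nearly linear memory. No algorithm with $d^{2-\alpha}$ bits improves the order of this threshold.

The lower bound concerns validity for all contrasts, and we do not know whether it persists for one contrast announced in advance. The constants in the two exponents of Corollary 4.4 differ. PROSE does not estimate the baseline hazard, and we have not studied its numerical performance.

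## A. Proof of Main Theorems

### A.1. Technical Details for the Pilot and the Batch Score

By (C3), each fixed moment of $u^\top X$ and of $e^{|v^\top X|}$ is bounded when $\|u\|,\|v\|\le C$. We combine these bounds by Hölder's inequality without further comment. For $\|v\|\le K$,
$$E[R(\tau)e^{X^\top v}]\ge\Pr(Y\ge\tau)^2/Ee^{-X^\top v}\ge c. \tag{3}$$
Hence $\|\mu(t)\|$, $\|\mathcal I\|$ and each fixed moment of $u^\top\psi$ are bounded. The $M_i$ are orthogonal martingales with predictable variations $\int R_ie^{X_i^\top\beta_0}d\Lambda_0$ (Andersen & Gill, 1982), and $\bar X$ is predictable.

**Lemma A.1** (Pilot). *Under the conditions of Theorem 4.1, $\Pr(\|\delta_0\|>s^{-2})\le C/s$.*

*Proof.* Put $w_i=e^{X_i^\top\beta_0}$. By antisymmetry,
$$E\nabla\ell(\beta_0)=\int E\Big[R_1R_2\frac{w_1w_2}{w_1+w_2}(X_2-X_1)\Big]d\Lambda_0=0 .$$
For unit $u$, let $Q=\Delta_1\mathbf 1\{Y_2\ge Y_1\}\{u^\top(X_2-X_1)\}^2$. By (3) and (C5),
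$$E[Qw_2]=2\int E[R_1w_1]\,E\big[R_1w_1\{u^\top(X_1-\mu)\}^2\big]d\Lambda_0\ge c .$$
We have $u^\top\nabla^2\ell(b)u=Qp$ with $p\ge e^{-|(X_2-X_1)^\top b|}/4$. For $\|b\|\le K$, Cauchy–Schwarz gives $c^2\le E[Qp]\,E[Qw_2^2/p]\le CE[Qp]$. So $E\ell$ is uniformly strongly convex on this ball.

Also $E\|\nabla\ell\|^2\le Cd$. With $\eta_0=s^3/N$, the mean squared error $e_t$ therefore satisfies $e_t\le(1-c\eta_0)e_{t-1}+C\eta_0^2d$, rounding included. Thus $E\|\delta_0\|^2\le Ce^{-cs}+C\eta_0d\le Cs^{-5}$. Apply Markov's inequality. ∎

**Lemma A.2** (Batch score). *Fix $b$ with $\|b\|\le K$ and $\|\delta_0\|\le s^{-2}$. Let $\bar\psi$ be the batch average of $\psi$, and let $H=-EU'(\delta_0)$. For unit $u,v\in\mathbb C^d$:*

*(i) $\|u^\top U(\theta)\|_{L^q}+\|u^\top U'(\theta)v\|_{L^q}\le C_q$ for $\|\theta\|\le2$. In particular, $E\|U(\theta)\|^4\le Cd^2$.*

*(ii) $EU(\delta_0)=0$ and $\|u^\top\{U(\delta_0)-\bar\psi\}\|_{L^2}\le C/s$.*

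*(iii) $\|H-\mathcal I\|\le Cs^{-1/2}$.*

*Proof.* By (3) and the lower-tail bound for nonnegative variables with bounded second moment, $s^{-1}\sum_iR_i(\tau)e^{X_i^\top b}\ge c$ outside an event of probability $e^{-cs}$. On that exceptional event, use $|u^\top\bar X|\le\sum_i|u^\top X_i|$. Elsewhere,
$$\sup_t|u^\top\bar X(t)|\le\frac Cs\sum_ie^{X_i^\top b}|u^\top X_i|,\qquad|u^\top(\bar X-\mu)|\le C\Big|\frac1s\sum_iR_ie^{X_i^\top b}u^\top(X_i-\mu)\Big|.$$
The first bound gives (i). The summands in the second are i.i.d., with bounded moments and mean $O(\|\delta_0\|)$. Hence $\|u^\top\{\bar X(t)-\mu(t)\}\|_{L^q}\le C_qs^{-1/2}$ for every $t$.

By (1) and the martingale isometry, the squared norm in (ii) equals
$$\frac1s\int E\Big[R_1e^{X_1^\top\beta_0}\big|u^\top\{(X_1-\bar X)e^{-X_1^\top\delta_0}-(X_1-\mu)\}\big|^2\Big]d\Lambda_0\le\frac C{s^2}.$$
Finally, $H=\int E[R_1e^{X_1^\top b}(X_1-\bar X)X_1^\top]d\Lambda_0$. Replacing $\bar X$ by $\mu$ and $b$ by $\beta_0$ gives $\mathcal I$, with error $O(s^{-1/2})$ in operator norm. ∎

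### A.2. Proof of Theorem 4.1

Condition on a pilot with $\|\delta_0\|\le s^{-2}$. Fix one copy and put $x_t=\theta_t-\delta_0$. Note that $\eta d\le s^{-2}$.

**Step 1: the mean flow.** The map $G(x)=EU(\delta_0+x)$ is holomorphic and bounded by $C$ on the unit ball of $\mathbb C^d$. Cauchy's estimates along complex lines give $\|G(x)+Hx\|\le C\|x\|^2$ for $\|x\|\le1/2$. For $s\ge s_0$, there are therefore constants $\kappa>0$ and $0<r\le1/8$ with
$$\operatorname{Re}\,x^*G(x)\le-\kappa\|x\|^2\qquad\text{on }\mathcal B=\{\|x\|<4r\}.$$
The flow $\Phi_t$ of $\dot x=G(x)$ is thus holomorphic on $\mathcal B$, and $\|\Phi_t(x)\|\le e^{-\kappa t}\|x\|$. The function $\varphi(x)=\int_0^\infty a^\top\Phi_t(x)\,dt$ is holomorphic and satisfies
$$|\varphi(x)|\le\|x\|/\kappa,\qquad\varphi'(x)G(x)=-a^\top x,\qquad\varphi'(0)=a^\top H^{-1}. \tag{4}$$

**Step 2: localization.** Define
$$\tilde U_t=U_t(\theta_{t-1})\mathbf 1\{2\eta\|U_t(\theta_{t-1})\|\le r\},\qquad\tilde x_t=x_{t-1}+\eta z_t\tilde U_t .$$
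Let $t_*$ be the first time that this truncation is active or $\|x_t\|>r$. The indicator $\iota_t=\mathbf 1\{t_*\ge t\}$ is known before batch $t$.

Suppose $\iota_t=1$. Truncation has conditional probability at most $C\eta^4d^2\le C\eta^2$, so $E_{t-1}\tilde U_t=G(x_{t-1})+O(\eta)$. Without truncation there is no reset, and $\|x_t-\tilde x_t\|\le N^{-3}\le\eta^2$. Moreover,
$$E_{t-1}\|\tilde x_t\|^2\le(1-2\kappa\eta)\|x_{t-1}\|^2+C\eta^2d,\qquad\operatorname{Var}_{t-1}\|\tilde x_t\|^2\le C\eta^2 .$$
Iterating the first inequality gives $E[\iota_t\|x_{t-1}\|^2]\le Cs^{-2}$.

Let $m_t=\iota_t(\|\tilde x_t\|^2-E_{t-1}\|\tilde x_t\|^2)$. For $t\le t_*$, if no truncation has occurred, summation by parts gives
$$\|x_t\|^2\le Cs^{-2}+\sum_{u\le t}(1-2\kappa\eta)^{t-u}m_u\le\frac{r^2}2+2\max_{v\le t}\Big|\sum_{u\le v}m_u\Big| .$$
Doob's inequality now yields $\Pr(t_*\le n)\le Cn\eta^2$.

Let $\mathcal E$ be the event that $\|\delta_0\|\le s^{-2}$ and $t_*>n$ in all $s$ copies. Then $\Pr(\mathcal E^c)\le C/s+CN\eta^2\le C/s$.

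**Step 3: one step.** Let $h$ be holomorphic on $\mathcal B$ with $|h|\le A$. Its first two derivatives are $O(A)$ on $\{\|x\|\le3r\}$. Define the martingale difference $\xi_t(h)=\iota_t\{h(\tilde x_t)-E_{t-1}h(\tilde x_t)\}$. Since $\tilde U_t$ does not depend on $z_t$, identity (2) gives, on $\{t_*>t\}$,
$$h(x_t)=h(x_{t-1})+\eta h'(x_{t-1})G(x_{t-1})+\xi_t(h)+O(A\eta^2). \tag{5}$$
The remainder carries no factor $d$; this is the purpose of the phases.

When $\iota_t=1$, the variable $h(\tilde x_t)-h(x_{t-1})-\eta z_th'(0)U_t(\delta_0)$ has conditional $L^2$ norm at most $CA\eta(\eta d+\|x_{t-1}\|)$. Indeed, the Taylor remainder contributes $CA\eta^2d$, and truncation contributes $CA\eta(\eta^4d^2)^{1/4}$. Moving $x_{t-1}$ to zero in $h'$ and $U_t$ contributes $CA\eta\|x_{t-1}\|$. Centering gives
$$\|\xi_t(h)-\iota_t\eta z_th'(0)U_t(\delta_0)\|_{L^2}\le CA\eta/s,\qquad\|\xi_t(h)\|_{L^2}\le CA\eta. \tag{6}$$

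**Step 4: forgetting the start.** Fix $t\in\{n_0,n\}$ and put $h_u=\varphi\circ\Phi_{(t-u)\eta}$, which is bounded by $A_u=Ce^{-\kappa\eta(t-u)}$. For $\|x\|\le r$,
$$h_{u-1}(x)=h_u(\Phi_\eta(x))=h_u(x)+\eta h_u'(x)G(x)+O(A_u\eta^2).$$
Combining this with (5) and telescoping gives $\varphi(x_t)=h_0(x_0)+\sum_{u\le t}\xi_u(h_u)+O(\eta)$ on $\mathcal E$. By (6),
$$\|\mathbf 1_{\mathcal E}\varphi(x_t)\|_{L^2}\le C(e^{-\kappa\eta n_0}+\sqrt\eta). \tag{7}$$

**Step 5: averaging.** Put $n'=n-n_0$, so that $N(1-C/s)\le sn'\le N$. By (4) and (5), on $\mathcal E$,
$$\eta\sum_{t>n_0}a^\top x_{t-1}=\varphi(x_{n_0})-\varphi(x_n)+\sum_{t>n_0}\xi_t(\varphi)+O(n'\eta^2).$$
Let $y_t=a^\top\mathcal I^{-1}\bar\psi_t$. By Lemma A.2, $a^\top H^{-1}U_t(\delta_0)-y_t$ is centered, with $L^2$ norm at most $C/s$. Hence (6) and (7) give
$$\Big\|\mathbf 1_{\mathcal E}\Big\{a^\top(\bar\theta-\delta_0)-\frac1{n'}\sum_{t>n_0}z_ty_t\Big\}\Big\|_{L^2}\le C\Big\{\frac{e^{-\kappa\eta n_0}+\sqrt\eta}{\eta n'}+\eta+\frac1{s\sqrt{n'}}\Big\}\le C\Big\{\frac1{\sqrt{sN}}+e^{-\kappa N/(s^4D)}\Big\}. \tag{8}$$
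If $D>d$, then $N/(s^4D)\ge N^{1/8}$ and the exponential is absorbed by the first term. So $D$ may be replaced by $d$.

Average the real parts over the copies. The averaged multiplier has mean one and variance $1/s$, so replacing it by one costs $C(sN)^{-1/2}$ in $L^2$. Replacing the average over $sn'$ subjects by the average over all $N$ has the same cost. ∎

### A.3. Proof of Theorem 4.2

If $d\ge N^{3/4}$, then $\log N\le2\log d$. So $D\log N=o(N)$ in all cases, and suitable sequences $s$ exist. For these, the bound in Theorem 4.1 is $o(N^{-1/2})$. Lyapunov's theorem gives normality, and summing second moments over a basis gives the Euclidean rate.

By (8), $\sqrt N a^\top\operatorname{Im}\bar\theta^{(j)}$ differs on $\mathcal E$ by $o(1)$ in $L^2$ from
$$L_j=\frac{\sqrt N}{n'}\sum_{t>n_0}y_t\operatorname{Im}z_t^{(j)} .$$
Given the data, the $L_j$ are i.i.d. with second moment $2v$ and fourth moment at most $Cv^2$, where $v=N(n')^{-2}\sum_{t>n_0} y_t^2$. The variables $sy_t^2$ are i.i.d. with mean $\sigma^2(a)$ and bounded variance. Two applications of Chebyshev's inequality give $\hat\sigma^2(a)/\sigma^2(a)\to1$ in probability. ∎

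### A.4. Proof of Theorem 4.3

Notation in this subsection is local, and constants are absolute. We choose a small $\rho\in(0,1/4]$, put $\omega=4/\rho$, and then choose a small $\epsilon>0$. Constants multiplying $\rho$ or $\sqrt\epsilon$ depend on neither. Set
$$\gamma=\omega^{-5k},\qquad\delta=\omega^{-3k},\qquad\zeta^2=2k^2\sqrt S/d .$$
For small $c_0$, the upper bound on $k$ ensures that
$$k/\sqrt d\le\zeta\le\delta^2=\gamma\omega^{-k}. \tag{9}$$

**The hard models.** Take $\Lambda_0(t)=t$ and censor at $\tau=1$. Any centered Gaussian design with covariance eigenvalues in $[1/2,2]$ and $\|\beta_0\|\le1/2$ gives a model in $\mathcal P(d,K_0)$. Only (C5) needs checking. For unit $u$ and any $t$, with probability at least $1/4$ we have both $|X^\top\beta_0|\le1$ and $|u^\top(X-\mu(t))|\ge1/10$. On this event $E[R(t)e^{X^\top\beta_0}\mid X]\ge c$, which proves (C5).

Let $A$ be the $k\times k$ matrix with entries $\rho\mathbf 1\{|i-j|=1\}$, and let $\Gamma=I_k+A$. Draw $W=(w_1,\dots,w_k)$ uniformly among $d\times k$ matrices with orthonormal columns. Set
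$$X\sim\mathcal N(0,I_d+WAW^\top),\qquad\beta_0=Wg,\qquad g=\gamma\Gamma^{-1}e_1 .$$
Cramer's rule and Hadamard's inequality give
$$|w_k^\top\beta_0|=\gamma\rho^{k-1}/\det\Gamma\ge2\gamma\rho^k. \tag{10}$$
We show that the algorithm's output has a much smaller component along $w_k$.

Replace the hazard $e^u$, where $u=X^\top\beta_0$, by $e^{\chi(u)}$. Here $\chi$ is a fixed smooth function of compact support with $\chi(u)=u$ on $[-1,1]$. This changes the law of the stream by at most $2Ne^{-c/\gamma^2}\le2^{-k}$ in total variation, because $k\ge\log\log d$ and $N\le kd$. We work in the modified model. Its outcome log-likelihoods $\ell_i(u)=\Delta_i\chi(u)-Y_i(e^{\chi(u)}-1)$ have bounded first and second derivatives.

Fix the algorithm's seed. Merge batches into blocks $\mathcal D_1,\dots,\mathcal D_T$ of at most $\epsilon d$ subjects, all but the last containing at least $\epsilon d/2$. For $c_0\le\epsilon/2$ and $C_0\ge4/\epsilon$, this is possible with $T\le k$. Let $\mathsf M_t$ be the state after block $t$.

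Let $Q$ be the law of a block with standard Gaussian covariates and hazard one. A block with $n\times d$ design $\mathbf X$ has likelihood ratio $L(W)=e^{H(W)}$ relative to $Q$, where
$$H(W)=-\tfrac12\operatorname{tr}(BW^\top\mathbf X^\top\mathbf XW)+\sum_i\ell_i(X_i^\top Wg)+\text{const},\qquad B=\Gamma^{-1}-I_k .$$
Rotating $W$ and the covariates together leaves $L$ unchanged.

**From memory to subspaces.** For a subspace $V$, let $G_V$ be the subgroup of $SO(d)$ that fixes $V$ pointwise. For a law $\pi$ of $W$, let $\pi^V$ be its average over $G_V$, and define its asymmetry by
$$\operatorname{As}_V(\pi)=\mathrm{KL}(\pi\,\|\,\pi^V).$$
Every $G_V$-invariant law $\nu$ is conditionally uniform on orbits. The chain rule for relative entropy therefore gives
$$\operatorname{As}_V(\pi)\le\mathrm{KL}(\pi\,\|\,\nu). \tag{11}$$

**Lemma A.3** (Reduction to a subspace). *On an extended probability space, there are increasing $\sigma$-fields $\mathcal F_t$ and increasing $\mathcal F_t$-measurable subspaces $V_t$, with $\mathcal F_0$ trivial and $V_0=\{0\}$, such that for $1\le t\le T$:*

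*(i) $\mathsf M_t$ is $\mathcal F_t$-measurable. The block $\mathcal D_t$ is independent of $\mathcal F_{t-1}$ given $W$. The subspace $V_t$ is independent of $W$ given $(\mathcal F_{t-1},\mathcal D_t)$.*

*(ii) $\dim V_t\le d\zeta^2$ and $E\operatorname{As}_{V_t}(\operatorname{Law}(W\mid\mathcal F_t))\le d\zeta^2$.*

*Proof.* The initial asymmetry is zero. Condition on $\mathcal F_{t-1}$, and write $V=V_{t-1}$ and $\pi=\operatorname{Law}(W\mid\mathcal F_{t-1})$. Using fresh randomness, draw $q=\lceil\sqrt S\rceil$ independent samples $W_1,\dots,W_q$ from the posterior $\pi(\cdot\mid\mathcal D_t)$.

Let $\nu$ be the law these samples would have if both the block and the posterior were generated from the prior $\pi^V$. Let $J_1$ be the relative entropy between the laws of the block under $\pi$ and $\pi^V$. Let $J_2$ be the expected relative entropy between the two posteriors. The chain rule gives $J_1+J_2=\operatorname{As}_V(\pi)$, and data processing gives
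$$\mathrm{KL}(\operatorname{Law}(W_1,\dots,W_q)\,\|\,\nu)\le J_1+qJ_2\le q\operatorname{As}_V(\pi).$$
Conditioning on $\mathsf M_t$ raises the left side on average by the mutual information between $\mathsf M_t$ and the samples, which is at most $S$. By the chain rule again,
$$\sum_{r=1}^qE\,\mathrm{KL}\big(\operatorname{Law}(W_r\mid W_{<r},\mathsf M_t)\,\big\|\,\nu(\cdot\mid W_{<r})\big)\le q\operatorname{As}_V(\pi)+S. \tag{12}$$

With $Z=\int L\,d\pi^V$, we have
$$\nu(dW_r\mid W_{<r})\propto\pi^V(dW_r)\,E_Q\Big[Z^{1-r}\prod_{i\le r}L(W_i)\Big].$$
This law is invariant under $G_{V^{(r)}}$, where $V^{(r)}$ is spanned by $V$ and the columns of $W_{<r}$. So (11) applies to each term of (12). Also, $(W_r,W_{<r},\mathsf M_t)$ has the same law as $(W,W_{<r},\mathsf M_t)$.

Average over $\mathcal F_{t-1}$, and choose a deterministic $r$ whose term is at most the mean of the $q$ terms. Set $V_t=V^{(r)}$ and $\mathcal F_t=\sigma(\mathcal F_{t-1},W_{<r},\mathsf M_t)$. Then (i) holds. At each step, the dimension grows by at most $qk$ and the expected asymmetry by at most $S/q$. Since $T\le k$, (ii) follows. ∎

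**Progress along the chain.** Let $\Pi_t$ be the projection onto $V_t$. The events $\mathcal A_t=\{\|\Pi_tW\|_F\le\delta\}$ decrease with $t$. Define
$$x_j(t)=E[\|\Pi_tw_j\|\mathbf 1_{\mathcal A_{t-1}}],\qquad x(0)=0,\qquad|x|_\omega=\max_j\omega^jx_j .$$

**Lemma A.4** (One block). *For $1\le t\le T$, $|x(t)|_\omega\le2|x(t-1)|_\omega+C\gamma$.*

*Proof.* Write $V=V_{t-1}$, $P=I_d-\Pi_{t-1}$ and $p=\dim V^\perp\ge d/2$. Put $W^\parallel=\Pi_{t-1}W$, $W^\perp=PW$ and $\mathbf Z=\mathbf XP$.

The $G_V$-orbit of $W$ is determined by $W^\parallel$, since $p>k$. Let $\lambda$ be the probability measure on this orbit with density proportional to $e^H$ relative to the uniform law. It is the posterior given $(W^\parallel,\mathcal D_t)$ under the prior $\pi^V$. With $\mathcal H=\sigma(\mathcal F_{t-1},W^\parallel,\mathcal D_t)$, Lemma A.3 and the chain rule give
$$E\,\mathrm{KL}(\operatorname{Law}(W\mid\mathcal H)\,\|\,\lambda)\le d\zeta^2. \tag{13}$$
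By Lemma A.3(i), conditioning also on $V_t$ does not change $\operatorname{Law}(W\mid\mathcal H)$.

*Step 1: a good event.* Define the $\mathcal H$-measurable event
$$\mathcal G=\big\{\|\mathbf X\|\le4\sqrt d,\ \ \|\mathbf Z\mathbf Z^\top-dI_n\|\le C\sqrt\epsilon\,d\big\}.$$
Given $(W,\mathcal F_{t-1})$, the rows of $\mathbf Z$ are i.i.d. Gaussian. Their covariance has norm at most $2$ and trace $d+O(d\zeta^2)$. Apply Bernstein's inequality to $\|\mathbf Z^\top v\|^2$ on a $1/4$-net of the unit sphere with at most $9^n$ points. Together with the usual Gaussian bound on $\|\mathbf X\|$, this gives $\Pr(\mathcal G^c)\le Ce^{-\epsilon d}\le C\zeta$ for large $d$.

*Step 2: concentration.* The Euclidean gradient is
$$\nabla H=-\mathbf X^\top\mathbf XWB+\mathbf X^\top\ell'g^\top,\qquad\ell'=\big(\ell_i'(X_i^\top Wg)\big)_{i\le n}.$$
Here $\|B\|\le4\rho$, $\|g\|\le2\gamma\le\rho$ and $\|\ell'\|\le C\sqrt d$. On $\mathcal G$, both $\nabla H$ and the Euclidean Hessian therefore have operator norm at most $C\rho d$ throughout the orbit. For skew-symmetric $\Omega$ supported on $V^\perp$,
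$$\Big|\frac{d^2}{du^2}H(e^{u\Omega}W)\Big|_{u=0}\Big|\le|\nabla^2H[\Omega W,\Omega W]|+|\operatorname{tr}(\nabla H^\top\Omega^2W)|\le C\rho d\|\Omega\|_F^2 .$$

We use two standard facts (Anderson et al., 2010, Section 4.4 and Appendix F). First, $SO(p)$ with the Frobenius metric has Ricci curvature $(p-2)/4$. Second, suppose $\mathrm{Ric}-\operatorname{Hess}H\succeq\kappa>0$ on a compact connected manifold. The Bakry–Émery criterion then gives $\log Ee^{u(F-EF)}\le u^2/(2\kappa)$ for 1-Lipschitz $F$, under the density proportional to $e^H$.

For small $\rho$, these facts apply to $\lambda$ with $\kappa=d/16$, since $O\mapsto OW$ is 1-Lipschitz. Thus $\operatorname{Var}_\lambda F\le C/d$. The entropy inequality also gives $|E_{\pi'}F-E_\lambda F|\le C\{\mathrm{KL}(\pi'\|\lambda)/d\}^{1/2}$ for every law $\pi'$. Apply this to $|F-E_\lambda F|$ and use (13). For any $F$ that is 1-Lipschitz in Frobenius norm and determined by $(\mathcal H,V_t)$, we obtain
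$$E\big[\mathbf 1_{\mathcal G}|F(W)-E_\lambda F|\big]\le C\zeta. \tag{14}$$

*Step 3: the posterior mean.* Work on $\mathcal G\cap\mathcal A_{t-1}$, and let $m=E_\lambda W^\perp$, with columns $m_j$. Invariance of the uniform law on the orbit gives
$$E_\lambda[\Omega W+W\operatorname{tr}(\nabla H^\top\Omega W)]=0 .$$
Take $\Omega=f_if_j^\top-f_jf_i^\top$ for an orthonormal basis $(f_i)$ of $V^\perp$. Multiply on the left by $\Omega$ and sum over $i<j$. Since $\sum\Omega^2=-(p-1)P$, the result is
$$(p-1)m=E_\lambda[P\nabla H]\,(I_k-W^{\parallel\top}W^\parallel)-E_\lambda[W^\perp J],\qquad J=\nabla H^\top W^\perp. \tag{15}$$
With $r=E_\lambda\ell'$,
$$E_\lambda[P\nabla H]=-\mathbf Z^\top\mathbf XW^\parallel B-\mathbf Z^\top\mathbf ZmB+\mathbf Z^\top rg^\top .$$

The entries of $J$ are $Cd$-Lipschitz, so $E_\lambda\|J-E_\lambda J\|_F\le Ck\sqrt d\le Cd\zeta$. Hence $E_\lambda[W^\perp J]=mE_\lambda J+O(d\zeta)$. Since $\|J\|\le C\rho d$, equation (15) yields $\|m\|\le C\rho\|m\|+C(\delta+\gamma+\zeta)$. For small $\rho$, this gives $\|m\|\le C\delta$.

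Next let $F_0(W)=\|W^\top\mathbf X^\top\mathbf XW-n\Gamma\|/d$, which is $C$-Lipschitz on $\mathcal G$. At the true $W$, the rows of $\mathbf XW$ are i.i.d. $\mathcal N(0,\Gamma)$, so $EF_0(W)\le Ck/\sqrt d$. By (14), $E[\mathbf 1_{\mathcal G}E_\lambda F_0]\le C\zeta$. Because $B\Gamma=-A$,
$$\|E_\lambda J-nA\|\le Cd(\delta+E_\lambda F_0).$$

Substitute these estimates in (15), replace $p-1$ by $d$, and multiply on the right by $\Gamma/d$. Using $B\Gamma=-A$ and $g^\top\Gamma=\gamma e_1^\top$, we get
$$m=\Big(\frac{\mathbf Z^\top\mathbf Z}d-I_d\Big)mA-\frac ndmA\Gamma+\frac{\mathbf Z^\top\mathbf XW^\parallel A}d+\frac\gamma d\mathbf Z^\top re_1^\top+\Xi, \tag{16}$$
where $\|\Xi\|\le C(\delta^2+\zeta+E_\lambda F_0)$.

*Step 4: locality.* The measure $\lambda$ is invariant under rotations of $V^\perp$ that fix the row space of $\mathbf Z$ pointwise. Since $p-n\ge2$, the columns of $m$ lie in this row space. There, $\mathbf Z^\top\mathbf Z/d-I_d$ has norm at most $C\sqrt\epsilon$. Also, by Lemma A.3(i),
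$$E\big[\|\mathbf Xw_i^\parallel\|\ \big|\ W,\mathcal F_{t-1}\big]\le\sqrt{2\epsilon d}\,\|w_i^\parallel\| .$$
Put $y_j=E[\|m_j\|\mathbf 1_{\mathcal G\cap\mathcal A_{t-1}}]$. Since $A$ is tridiagonal, column $j$ of (16), together with (9), gives
$$y_j\le C\sqrt\epsilon\sum_{|i-j|\le2}\{y_i+x_i(t-1)\}+C\gamma\mathbf 1\{j=1\}+C\gamma\omega^{-k}.$$
Choose $\epsilon$ so that $5C\sqrt\epsilon\,\omega^2\le1/2$. Then $|y|_\omega\le|x(t-1)|_\omega+C\gamma$.

Finally,
$$\|\Pi_tw_j\|\le\|w_j^\parallel\|+\|m_j\|+\|\Pi_t(w_j^\perp-m_j)\| .$$
The last term is 1-Lipschitz in $W$. On $\mathcal G$, its $\lambda$-mean is at most $C(\dim V_t/d)^{1/2}\le C\zeta$, by the variance bound. Thus (14) and Step 1 give $x_j(t)\le x_j(t-1)+y_j+C\zeta$. The lemma follows from (9). ∎

**Completion of the proof.** Lemma A.4 gives $|x(t)|_\omega\le C2^t\gamma$. By Markov's inequality,
$$\Pr(\mathcal A_T^c)\le\sum_{t\le T}\sum_jx_j(t)/\delta\le C2^k\gamma/\delta\le C2^{-k}.$$

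Let $v=\tilde\beta/\|\tilde\beta\|$, or $v=0$ if $\tilde\beta=0$. This vector is $\mathcal F_T$-measurable. Apply (14) after time $T$ with an empty block, so that $\lambda$ is uniform on the orbit. It gives $E|v^\top(I_d-\Pi_T)w_k|\le C\zeta$. Therefore
$$E[|v^\top w_k|\mathbf 1_{\mathcal A_T}]\le x_k(T)+C\zeta\le C2^k\gamma\omega^{-k}=C2^{-k}\gamma\rho^k .$$
Outside an event of probability $C2^{-k/2}$, we thus have $|v^\top w_k|\le2^{-k/2}\gamma\rho^k$. If also $\|\tilde\beta\|\le2^{k/2}$, then (10) implies
$$|w_k^\top(\tilde\beta-\beta_0)|\ge\gamma\rho^k\ge e^{-C_0k}.$$
Average over the seed, and add the total variation cost of modifying the hazard. Some fixed $W$ then satisfies the claimed bound with $a=w_k$. ∎

The outcome model entered Lemma A.4 only through $|\ell_i''|\le C$ and $\|\ell'\|\le C\sqrt d$. For linear regression with standard Gaussian noise, these bounds hold once $\mathcal G$ also requires the response vector to have norm at most $2\sqrt d$. This justifies the remark in Section 4.2.

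### A.5. Proof of Corollary 4.4

(i) Take $k=\lfloor c'\log d\rfloor$, with $c'\le c_0\alpha$ so small that $r:=2^{k/2}/(8\sqrt d)<e^{-C_0k}$. Theorem 4.3 applies if $c_\alpha$ is small.

Suppose $\operatorname{err}(\tilde\beta)<r$. A uniformly random unit vector $a$ satisfies $|a^\top x|\ge\|x\|/(4\sqrt d)$ with probability at least $1/2$. Averaging over $a$ shows that $\Pr(\|\tilde\beta-\beta_0\|>4r\sqrt d)\le2/5$ in every model. So $\|\tilde\beta\|\le2^{k/2}$ with probability at least $3/5$. The event in Theorem 4.3 then has probability at least $2/5$, a contradiction for large $d$. Hence $\operatorname{err}(\tilde\beta)\ge r\ge d^{c_\alpha}N^{-1/2}$.

(ii) The upper bound follows from Theorem 4.1 with a large constant $s$, together with Chebyshev's inequality.

For the lower bound, take standard Gaussian covariates and compare $\beta_0=0$ with $\beta_0=ce_1/\sqrt N$. For small $c$, the two stream laws are within total variation $1/2$, so $\operatorname{err}(\tilde\beta)\ge c/(2\sqrt N)$. If $N>c_\alpha d\log d$, this dominates $e^{-C_\alpha N/d}$ for large $C_\alpha$. Otherwise, Theorem 4.3 with $k=\lceil C_0N/d\rceil$ gives $\operatorname{err}(\tilde\beta)\ge e^{-C_0k}$, because $2K\le2^{k/2}$ for large $d$. ∎
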